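\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\defeq}{\triangleq}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vlambda}{\boldsymbol{\lambda}}

\newtheorem{Definition}{Definition}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Theorem}[Definition]{Theorem}
\newenvironment{Proof}{\noindent\emph{Proof:}}{\hfill$\square$\par\medskip}

\title{A Short Convergence Proof for Coordinate Ascent\\
       in Softened Linear-Programming Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We revisit the coordinate-ascent algorithm that Vontobel and Koetter proposed
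  for linear-programming (LP) decoding of binary codes. Their main result is
  that cyclic edge updates converge to the maximum of the softened dual LP, at
  any fixed finite inverse temperature, if every parity check involves at least
  three bits. We give a short, self-contained proof under the same assumptions.
  It rests on one inequality, which comes from the pairwise independence of the
  bits of such a check. The proof yields convergence of both the cost and the
  dual variables, and it applies to every schedule that selects each edge
  infinitely often.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Linear-programming (LP) decoding~\cite{FWK} replaces maximum-likelihood
decoding of a binary linear code by a relaxation that lends itself to analysis.
In order to solve this relaxation cheaply, Vontobel and Koetter~\cite{VK}
passed to its dual, replaced the minima by soft-minima, and maximized the
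resulting cost function over one edge variable at a time. Their main
result~\cite[Lemma~4]{VK} says that if all parity checks have weight at least
$3$, then cyclic updates converge to the maximum of the softened dual.

The proof in~\cite{VK} has four ingredients: the full dimensionality of the
fundamental polytope, a passage from this primal property to strict concavity
of the dual cost, a restriction of the dual variables to suitable intervals,
and a general theorem on Gauss-Seidel methods~\cite[Prop.~2.7.1]{Bertsekas}.
The first three are stated there without details and the fourth is quoted.
Extensions to non-binary codes~\cite{PF} and to finite-state channels~\cite{KP}
take the same approach. Alternatively, after showing that a maximizer exists,
one can invoke the deeper theorem of Luo and Tseng~\cite{LT}. Quantitative
analyses were given by Burshtein~\cite{Burshtein} for a modified schedule, and
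by Meshi et al.~\cite{MJG} and Lee et al.~\cite{LPJ} for related algorithms on
graphical models.

Here we argue that all four ingredients can be dispensed with. We write the
problem as the minimization of a sum of exponentials, and we show by computing
one average that this sum lies above a tangent paraboloid at every point. At
the starting point, this inequality bounds the iterates. At a limit point, it
shows that the gradient vanishes, that the point is the only optimum, and that
the whole sequence converges. Besides elementary bounds on the exponential
function, we use only the Bolzano-Weierstrass theorem. Moreover, the cyclic
order is not needed: it suffices that each edge is selected infinitely often.

Several of the ideas have a history. The update is an analogue of Osborne's
step for matrix balancing~\cite{Osborne}, and the formula for its gain is known
in that setting, see~\cite{ORY} and~\cite[Lemma~4]{CAD}. Bounding iterates
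through a sum in which dual variables cancel is a familiar device,
cf.~e.g.~\cite[Lemma~3.2]{VW}. The schedules that we allow are called
free-steering in the literature on relaxation
methods~\cite{Schechter,OR,Kiwiel}, and our treatment of a limit point is in
that tradition. Our contribution is the inequality of
Lemma~\ref{lemma:paraboloid}, obtained by averaging with one bit held fixed,
together with the observation that it carries the whole proof.

The paper proceeds as follows. Sec.~\ref{sec:softened} recalls the softened
dual LP and states the inequality, Sec.~\ref{sec:algorithm} presents the
algorithm and the convergence theorem, and Sec.~\ref{sec:speed} comments on the
speed of convergence. Sec.~\ref{sec:conclusions} concludes, and the appendix
contains all the proofs.

Our notation follows~\cite{VK}, except that dual variables carry no primes. Let
$\mH$ be a binary parity-check matrix with columns indexed by
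$\set{I} \defeq \{1,\ldots,n\}$ and rows indexed by
$\set{J} \defeq \{1,\ldots,m\}$. The set of edges is
$\set{E} \defeq \{ (i,j) \mid [\mH]_{j,i} = 1 \}$, and we put
$\set{I}_j \defeq \{ i \mid (i,j) \in \set{E} \}$ and
$\set{J}_i \defeq \{ j \mid (i,j) \in \set{E} \}$. The local code $\set{B}_j$
consists of the binary vectors $\vb_j = (b_{j,i})_{i \in \set{I}_j}$ of even
weight. Bits are regarded as real numbers. Finally, $\vlambda \in \R^n$ is the
vector of channel log-likelihood ratios.

\section{The Softened Dual Linear Program}
\label{sec:softened}

Fix an inverse temperature $0 < \kappa < \infty$, common to all nodes as in the
algorithm of~\cite{VK}, and write
${\min_\ell}^{(\kappa)} z_\ell \defeq
-\frac{1}{\kappa} \log \sum_\ell \exp(-\kappa z_\ell)$. Once its equality
constraints are substituted, the softened dual LP of~\cite{VK} reads
\begin{equation*}
  \boxed{
  \begin{aligned}
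    \textbf{SDLPD2:} \quad
    &\text{max.}
    && \sum_{i \in \set{I}} \phi_i + \sum_{j \in \set{J}} \theta_j \\
    &\text{subj.~to}
    && \phi_i \leq {\min_{x_i \in \{0,1\}}}^{(\kappa)} \;
         x_i \Big( \lambda_i - \sum_{j \in \set{J}_i} u_{i,j} \Big)
    && (i \in \set{I}), \\
    &
    && \theta_j \leq {\min_{\vb_j \in \set{B}_j}}^{(\kappa)}
         \sum_{i \in \set{I}_j} u_{i,j} b_{j,i}
    && (j \in \set{J}).
  \end{aligned}}
\end{equation*}
The vector $\vu \in \R^{\set{E}}$ is unconstrained. For given $\vu$, the unique
best choice of the $\phi_i$ and $\theta_j$ makes all inequalities tight. We
always make this choice, and we call the resulting cost $F(\vu)$. Replacing
$(\kappa, \vlambda, \vu)$ by $(1, \kappa\vlambda, \kappa\vu)$ multiplies $F$ by
$\kappa$, so we lose nothing by writing all further formulas for $\kappa = 1$.

\begin{Definition}
  A configuration is an element $s = (\vx, \vb_1, \ldots, \vb_m)$ of
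  $\{0,1\}^n \times \set{B}_1 \times \cdots \times \set{B}_m$; its parts need
  not agree with each other. Its disagreement vector
  $\vd_s \in \{-1,0,+1\}^{\set{E}}$ and its mass are
  \begin{align*}
    [\vd_s]_{i,j} \defeq x_i - b_{j,i},
    \qquad
    q_s(\vu) \defeq
      \exp\big( \langle \vd_s, \vu \rangle - \langle \vlambda, \vx \rangle \big).
  \end{align*}
  Moreover, we let
  \begin{align*}
    Z(\vu) \defeq \sum_s q_s(\vu),
    \qquad
    \vg(\vu) \defeq \sum_s q_s(\vu)\, \vd_s,
    \qquad
    c(\vu) \defeq \frac{1}{8} \min_s q_s(\vu) > 0.
  \end{align*}
\end{Definition}

Multiplying out the $n+m$ sums that appear in the soft-minima gives
$\exp(-F) = Z$. Solving \textbf{SDLPD2} therefore means minimizing $Z$, whose
gradient is $\vg$.

\begin{Lemma}
  \label{lemma:paraboloid}
  If every row of $\mH$ has weight at least $3$, then for all
  $\vu, \vv \in \R^{\set{E}}$,
  \begin{align*}
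    Z(\vv) \geq Z(\vu) + \langle \vg(\vu), \vv - \vu \rangle
                + c(\vu) \, \| \vv - \vu \|_\infty^2 .
  \end{align*}
\end{Lemma}

\begin{Proof}
  Given in Sec.~\ref{sec:proof:paraboloid}.
\end{Proof}

\section{The Decoding Algorithm}
\label{sec:algorithm}

Decoding Algorithm~1 of~\cite{VK} starts from a vector $\vu^0$ and follows a
schedule $e_0, e_1, \ldots$ of edges. It obtains $\vu^{k+1}$ from $\vu^k$ by
\emph{updating} the edge $e_k$, i.e., by maximizing $F$, or equivalently
minimizing $Z$, over the single component $u_{e_k}$. To describe an update, let
\begin{align*}
  P_e(\vu) \defeq \sum_{s:\, [\vd_s]_e = +1} q_s(\vu),
  \qquad
  Q_e(\vu) \defeq \sum_{s:\, [\vd_s]_e = -1} q_s(\vu),
  \qquad
  D_e \defeq \big( \sqrt{P_e} - \sqrt{Q_e} \big)^2 .
\end{align*}
Because $g_e = P_e - Q_e$, the continuous function $D_e$ is positive wherever
$g_e \neq 0$.

\begin{Lemma}
  \label{lemma:update}
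  Let $e = (i,j)$ be an edge with $|\set{I}_j| \geq 2$. The update of $e$ at
  $\vu$ is uniquely defined: it adds
  $\frac{1}{2} \log \big( Q_e(\vu) / P_e(\vu) \big)$ to $u_e$, and it lowers
  $Z$ by $D_e(\vu)$.
\end{Lemma}

\begin{Proof}
  Given in Sec.~\ref{sec:proof:update}.
\end{Proof}

In the ratio $Q_e / P_e$, the factors belonging to nodes other than $i$ and $j$
cancel, and what remains is the local update rule of~\cite[Lemma~3]{VK}. Sums
over all configurations thus appear only in the analysis.

\begin{Theorem}
  \label{theorem:convergence}
  Let every row of $\mH$ have weight at least $3$, let $\vlambda \in \R^n$, and
  let $0 < \kappa < \infty$. Then $F$ has a unique maximizer $\vu^*$. For every
  starting vector and every schedule that selects each edge infinitely often,
  $\vu^k \to \vu^*$. Hence $F(\vu^k)$ tends to the maximum of \textbf{SDLPD2}.
\end{Theorem}

\begin{Proof}
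  Given in Sec.~\ref{sec:proof:convergence}.
\end{Proof}

For a cyclic schedule this gives~\cite[Lemma~4]{VK}. The variables $\phi_i$ and
$\theta_j$ are continuous functions of $\vu$, so they too converge to their
optimal values.

\section{A Comment on the Speed of Convergence}
\label{sec:speed}

For cyclic schedules, the route through~\cite{LT} also delivers a geometric
rate. The following lemma, which plays no role in the proof of
Theorem~\ref{theorem:convergence}, shows that the elementary route delivers one
as well.

\begin{Lemma}
  \label{lemma:speed}
  Under the assumptions of Theorem~\ref{theorem:convergence}, and for a cyclic
  schedule, there are constants $C$ and $0 < \rho < 1$ such that
  $\| \vu^k - \vu^* \|_\infty \leq C \rho^k$ for all $k$.
\end{Lemma}

\begin{Proof}
  Given in Sec.~\ref{sec:proof:speed}.
\end{Proof}

The constants depend on $\mH$, $\vlambda$, $\kappa$, and $\vu^0$, and they
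deteriorate quickly with the block length. Lemma~\ref{lemma:speed} is therefore
no substitute for the complexity bounds of~\cite{Burshtein}.

\section{Conclusions}
\label{sec:conclusions}

For finite $\kappa$ and checks of weight at least $3$, convergence of
coordinate ascent on the softened dual LP follows from one average, one
completed square, and a short argument about a limit point. The only property
of the local codes that we use is that the bits of a uniformly chosen local
codeword are uniform and pairwise independent. The proof therefore applies
unchanged to any other binary local codes with this property. We make no claim
about $\kappa = \infty$, which is the subject of~\cite[Conjecture~6]{VK}.

\appendix

\section{Appendix}

\subsection{Proof of Lemma~\ref{lemma:paraboloid}}
\label{sec:proof:paraboloid}

Put $\vz \defeq \vv - \vu$ and $t_s \defeq \langle \vd_s, \vz \rangle$. Since
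$q_s(\vv) = q_s(\vu) \exp(t_s)$,
\begin{align*}
  Z(\vv) - Z(\vu) - \langle \vg(\vu), \vz \rangle
    = \sum_s q_s(\vu) \big( \exp(t_s) - 1 - t_s \big).
\end{align*}
The quantity $\exp(t) - 1 - t$ is non-negative for all $t$, and it is at least
$t^2/2$ for $t \geq 0$. So it suffices to find one configuration with
$t_s \geq \frac{1}{2} \| \vz \|_\infty$.

Choose an edge $e = (i,j)$ with $|z_e| = \| \vz \|_\infty$. Let
$\beta \defeq 0$ if $z_e \geq 0$ and $\beta \defeq 1$ otherwise, and draw $s$
uniformly from the configurations with $b_{j,i} = \beta$. Every other bit of
$s$ then has mean $\frac{1}{2}$. Indeed, the parts
$\vx, \vb_1, \ldots, \vb_m$ are independent, and any two positions of a local
code take their four values equally often, because a third position is
available to fix the parity. Consequently, $[\vd_s]_e$ has mean
$\frac{1}{2} - \beta$ and all other components of $\vd_s$ have mean zero. The
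mean of $t_s$ is thus
$(\frac{1}{2} - \beta) z_e = \frac{1}{2} \| \vz \|_\infty$, and some
configuration attains at least the mean. \hfill$\square$

\subsection{Proof of Lemma~\ref{lemma:update}}
\label{sec:proof:update}

Both $(x_i, b_{j,i}) = (1,0)$ and $(x_i, b_{j,i}) = (0,1)$ occur among the
configurations, so $P_e, Q_e > 0$. Adding $t$ to $u_e$ changes $Z$ by
\begin{align*}
  P_e \big( \exp(t) - 1 \big) + Q_e \big( \exp(-t) - 1 \big)
    = \Big( \sqrt{P_e} \exp(t/2) - \sqrt{Q_e} \exp(-t/2) \Big)^2 - D_e .
\end{align*}
The square vanishes exactly when $t = \frac{1}{2} \log(Q_e / P_e)$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{theorem:convergence}}
\label{sec:proof:convergence}

The sequence $Z(\vu^k)$ is non-increasing, so Lemma~\ref{lemma:paraboloid} at
$\vu^0$ gives
$c(\vu^0) \| \vu^k - \vu^0 \|_\infty^2 \leq
\| \vg(\vu^0) \|_1 \| \vu^k - \vu^0 \|_\infty$. The iterates are therefore
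bounded, and some subsequence $\vu^{k_1}, \vu^{k_2}, \ldots$ has a limit $\vw$.
By continuity and monotonicity, the whole sequence $Z(\vu^k)$ tends to
$Z(\vw)$. Lemma~\ref{lemma:paraboloid} at $\vw$ says that, for all $\vv$,
\begin{align}
  c(\vw) \, \| \vv - \vw \|_\infty^2
    \leq Z(\vv) - Z(\vw) - \langle \vg(\vw), \vv - \vw \rangle .
  \label{eq:at:w}
\end{align}

Suppose that the set $\set{U} \defeq \{ e \mid g_e(\vw) \neq 0 \}$ is not
empty. From time $k_r$, wait until an edge of $\set{U}$ is about to be updated,
i.e., let $\ell_r$ be the first $\ell \geq k_r$ with $e_\ell \in \set{U}$. The
vectors $\vu^{\ell_r}$ and $\vu^{k_r}$ agree on $\set{U}$, whence
\begin{align*}
  \langle \vg(\vw), \vu^{\ell_r} - \vw \rangle
    = \langle \vg(\vw), \vu^{k_r} - \vw \rangle \to 0 .
\end{align*}
By~\eqref{eq:at:w} we get $\vu^{\ell_r} \to \vw$, and
Lemma~\ref{lemma:update} yields
\begin{align*}
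  Z(\vu^{\ell_r}) - Z(\vu^{\ell_r + 1})
    \geq \min_{e \in \set{U}} D_e(\vu^{\ell_r})
    \to \min_{e \in \set{U}} D_e(\vw) > 0 .
\end{align*}
This contradicts the convergence of $Z(\vu^k)$.

Thus $\vg(\vw) = \mathbf{0}$, and~\eqref{eq:at:w} becomes
$c(\vw) \| \vv - \vw \|_\infty^2 \leq Z(\vv) - Z(\vw)$. As $\vv$ is arbitrary,
$\vu^* \defeq \vw$ is the unique minimizer of $Z$, hence the unique maximizer
of $F$. Taking $\vv = \vu^k$ shows that $\vu^k \to \vu^*$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lemma:speed}}
\label{sec:proof:speed}

We bound the gradient by the progress made during one cycle, in the spirit
of~\cite[Lemma~5]{CAD}. Put $N \defeq |\set{E}|$ and
$\Delta_k \defeq Z(\vu^k) - Z(\vu^*)$. An update of $e$ rescales the masses
counted in $P_e$ by one factor and those counted in $Q_e$ by another, so that
both sums become $\sqrt{P_e Q_e}$. The vector of all masses therefore moves, in
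the $1$-norm, by
\begin{align*}
  |P_e - Q_e|
    = \big( \sqrt{P_e} + \sqrt{Q_e} \big) \sqrt{D_e}
    \leq \sqrt{2 Z(\vu^0) D_e},
\end{align*}
and no component of $\vg$ changes by more than this. Each component of $\vg$
vanishes right after its own update, hence at one of
$\vu^{k+1}, \ldots, \vu^{k+N}$. Adding up the $N$ moves and using the
Cauchy-Schwarz inequality, we obtain
$\| \vg(\vu^k) \|_\infty^2 \leq 2 N Z(\vu^0) (\Delta_k - \Delta_{k+N})$.

The iterates are bounded, so $c_0 \defeq \inf_k c(\vu^k) > 0$. With
$\delta \defeq \| \vu^* - \vu^k \|_\infty$, Lemma~\ref{lemma:paraboloid} at
$\vu^k$ gives
\begin{align*}
  \Delta_k
    \leq \| \vg(\vu^k) \|_1 \, \delta - c_0 \delta^2
    \leq \frac{\| \vg(\vu^k) \|_1^2}{4 c_0}
    \leq K (\Delta_k - \Delta_{k+N}),
  \qquad
  K \defeq \frac{N^3 Z(\vu^0)}{2 c_0} > 1 .
\end{align*}
Hence $\Delta_{k+N} \leq (1 - 1/K) \Delta_k$. The claim follows because
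$c(\vu^*) \| \vu^k - \vu^* \|_\infty^2 \leq \Delta_k$. \hfill$\square$

\end{document}
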